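\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\consensus}{C-ColME}
\newcommand{\bigO}{\mathcal O}
\newcommand{\A}{\mathcal A}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\x}{\mathbf x}
\newcommand{\z}{\mathbf z}
\newcommand{\bb}{\mathbf b}
\newcommand{\ee}{\mathbf e}
\newcommand{\one}{\mathbf 1}
\newcommand{\y}{\hat{\bm\mu}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Lf}[1]{\lVert #1\rVert_{L^4}}

\title{A Short Proof of the Consensus Speedup\\ in Online Personalized Mean Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent with few samples can estimate its mean faster by working with neighbors that have the same mean, provided it can tell which ones they are. For the consensus algorithm \consensus{}, Galante, Neglia, and Leonardi quantify this gain in two theorems: a bound on the fourth moment of the error, and an $(\epsilon,\delta)$ guarantee that holds uniformly in time. Their proof expands fourfold sums of correlated empirical averages and then takes a union bound over time. We derive both theorems from the triangle inequality in $L^4$ and the fourth moment of a single average. The argument is self-contained and gives explicit constants. It also sharpens the conclusions. The logarithmic factor in the moment bound disappears and, for small $\epsilon$, all $n$ agents of a component are $\epsilon$-accurate after $\bigO(1/(n\epsilon^2\sqrt\delta))$ rounds, where the original bound for a random agent is $\tilde\bigO(1/(n\epsilon^4\delta))$.
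\end{abstract}

\section{Introduction}\label{sec:intro}

Phones and sensors collect data slowly, and different devices often observe different distributions. Personalized federated learning lets each device borrow information from those that resemble it. Since the resemblance must itself be learned from the data, a device may spend a long time averaging with the wrong peers.

Online mean estimation is the most basic setting in which this happens. Each agent receives one sample per round and wants to estimate the mean of its own distribution. In the algorithm \consensus{} of \citet{galante}, the agents sit on a sparse graph, drop the neighbors whose averages look too different, and run a consensus iteration with the others. The two results that those authors single out as their main ones (their Theorems~2 and~3) bound the fourth moment of the error and establish a speedup proportional to the number of collaborating agents.

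The difficulty in the analysis is that the iteration is driven by running averages, which are strongly correlated in time. \citet{galante} compute these correlations up to order four. In this paper, we show that they can be ignored. The average of $s$ samples has an error of order $s^{-1/2}$ in $L^4$, and the estimate at time $t$ is a mean of $t$ such averages, mixed by stochastic matrices. Since
\[
\frac1t\sum_{s=1}^t\frac1{\sqrt s}\leqslant\frac2{\sqrt t},
\]
the triangle inequality already gives the right rate. Moreover, at every time $t\geqslant\tau$ the $s$-th average has weight at most $1/\max\{s,\tau\}$. One random variable therefore controls the error at all these times, and one application of Markov's inequality gives the $(\epsilon,\delta)$ guarantee.

\section{Related Work}\label{sec:related}

We restrict this discussion to work on the same problem and to the origins of the tools we use.

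\citet{colme} formulated online personalized mean estimation and introduced the test that compares confidence intervals. \citet{yakimenka} study a differentially private version of \consensus{}. For bounded data and an oracle that reveals the correct neighbors, they give the asymptotic mean squared error, with a proof sketch that unrolls the recursion. \citet{stankovicL,stankovicM} proposes variants with Laplacian weights and with intervals built from sample statistics. We know of no proof of the two theorems considered here other than the original one.

Writing a consensus estimate as a centralized average plus a disagreement term is standard for running consensus \citep[Proposition~1]{braca}. Applying Minkowski's inequality to averaged iterates is familiar from stochastic approximation \citep[e.g.,][]{bach}. The weights $1/\max\{s,\tau\}$ come from the inequality of \citet{hajek}, and our maximal bound is an instance of its version for dependent summands \citep{kounias}, which we rederive in one line. Our contribution is to observe that these elementary tools suffice for \consensus{}.

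The closest work is \citet{galante}, which the next section summarizes. We keep their three-term decomposition of the error, as well as their argument for the pruning phase, which follows \citet{colme}. Both are proved again below.

\section{Model and Background}\label{sec:model}

Table~\ref{tab:notation} collects the notation. A set $\A$ of $N$ agents forms a graph $\mathcal G$ in which every neighborhood $\mathcal N_a$ has size at most $r$, with $r\geqslant1$. At each time $t\geqslant1$, agent $a$ draws a real sample $x_a^t$ from a fixed distribution with mean $\mu_a$, and updates the average $\bar x_a^t$ of its first $t$ samples. All samples are independent. The distributions have bounded fourth moments (BFMD): their variances are at most $\sigma^2$ and their fourth central moments at most $\kappa\sigma^4$. The similarity class of $a$ is $\mathcal C_a=\{a':\mu_{a'}=\mu_a\}$.

We fix a connected component $c$ of the subgraph induced by one class. It has $n$ agents, with common mean $\mu$. Let $\Delta$ and $\bar\Delta$ be the smallest and the largest nonzero values of $|\mu_a-\mu|$ over $a\in\A$.\footnote{If there is only one class, the proofs hold with any positive number in place of both $\Delta$ and $\bar\Delta$.} We write $\norm{\cdot}$ for the Euclidean norm and $\Lf{\z}=(\E\norm{\z}^4)^{1/4}$. With $\x=(x_a^1)_{a\in c}$, $P=\frac1n\one\one^\top$, and $Q=I-P$, we set
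\[
M=\E\norm{P\x-\mu\one}^4,\qquad V=\E\norm{Q\x}^4 .
\]

\begin{table}[ht]
\centering
\begin{tabular}{c|l}
\toprule
\textbf{Symbol} & \textbf{Description}\\
\midrule
$N$, $n$ & Number of agents in the system and in the component $c$\\
$\Delta$, $\bar\Delta$ & Smallest and largest gap between $\mu$ and another mean\\
$b_a^t$, $\bb^t$ & Local error $\bar x_a^t-\mu_a$, and the vector $(b_a^t)_{a\in c}$\\
$\ee^t$ & Vector $(\hat\mu_a^t-\mu)_{a\in c}$ of errors of the consensus estimates\\
$\zeta$ & Time by which pruning is complete with high probability\\
$W$, $\lambda$ & Final consensus matrix on $c$, and the spectral norm of $W-P$\\
$M$, $V$ & Fourth moments of the pooled noise and of the disagreement\\
\bottomrule
\end{tabular}
\caption{Notation}\label{tab:notation}
\end{table}

\paragraph{1) Pruning the Neighborhoods.}
Given $\delta\in(0,1)$, let
\begin{equation}\label{e:beta}
\gamma=\frac{\delta}{4rn},\qquad h(t)=\frac{1+\ln^2t}{t},\qquad
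\beta(t)=\left(\frac{2(\kappa+3)\sigma^4}{\gamma}\,h(t)\right)^{1/4}.
\end{equation}
The width $\beta$ decreases to $0$, since $h'(t)=-(1-\ln t)^2/t^2$. Agent $a$ keeps a set $\mathcal C_a^t$ of trusted neighbors, starting from $\mathcal C_a^1=\mathcal N_a$. At time $t\geqslant2$ it permanently removes $a'$ if
\begin{equation}\label{e:test}
|\bar x_a^t-\bar x_{a'}^{t-1}|>\beta(t)+\beta(t-1).
\end{equation}
We set $\zeta=1+\min\{t\in\{1,2,\dots\}:\beta(t)\leqslant\Delta/4\}$, which is the time $\zeta_a^D$ of \citet{galante}.

\paragraph{2) Running Consensus.}
With memory parameter $\alpha_t=t/(t+1)$, the vector of all $N$ estimates starts from $\y^1=\bar\x^1$ and obeys
\begin{equation}\label{e:dynamics}
(t+1)\,\y^{t+1}=\bar\x^{t+1}+t\,W_t\,\y^t .
\end{equation}
Each $W_t$ is stochastic (nonnegative, with unit row sums) and may depend on the data in any way, subject to one condition. If $t\geqslant\zeta$ and $\mathcal C_a^t=\mathcal C_a\cap\mathcal N_a$ for all $a\in c$, then the rows of $W_t$ indexed by $c$ vanish outside $c$ and form a fixed symmetric $n\times n$ matrix $W$. We then say that $W_t$ is \emph{settled}. As in the original analysis, the spectral norm $\lambda$ of $W-P$, which is the second largest eigenvalue modulus of $W$, is less than $1$. The weights used by \citet{galante}, namely
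\begin{equation}\label{e:weights}
(W_t)_{a,a'}=\frac{1}{1+\max\{|\mathcal C_a^t|,|\mathcal C_{a'}^t|\}}\qquad(a'\in\mathcal C_a^t),
\end{equation}
with the remaining mass on the diagonal, meet these requirements, because $c$ is connected and the diagonal is positive.

\paragraph{\consensus's known guarantees.}
Theorem~2 of \citet{galante} concerns a system in which $W_t$ is settled for all $t\geqslant\zeta$. Treating $\zeta$ as a constant, it states that
\begin{equation}\label{e:old_moment}
\begin{split}
\E\norm{\ee^{t+1}}^4\in{}&
\bigO\left(\sup_{W_1,\dots,W_\zeta}\frac{\E\norm{\ee^\zeta}^4}{(t+1)^4}\right)
+\bigO\left(\frac{(1-1/\ln\lambda)^2}{(1-\lambda)^2}\,\frac{V}{(t+1)^4}\right)\\
&+\bigO\left(M\left(\frac{1+\ln t}{1+t}\right)^2\right).
\end{split}
\end{equation}
Their Theorem~3 concerns the algorithm with pruning. For an agent $a$ drawn uniformly from $c$, and with $g(x)=x\ln^2(ex)$, it states that
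\begin{equation}\label{e:old_pac}
\Prob\left(\forall t>\tau^C,\ |\hat\mu_a^t-\mu|<\epsilon\right)\geqslant1-\delta,
\qquad
\tau^C=\max\left\{\zeta,\ g\!\left(\frac{CM}{n\epsilon^4\delta}\right)\right\}.
\end{equation}
The second entry of the maximum is in $\tilde\bigO(\tilde n/n)$, where $\tilde n=\lceil2(\kappa+3)\sigma^4/(\delta\epsilon^4)\rceil$. The constant $C$ is not specified. In the original proof it absorbs the first two terms of~\eqref{e:old_moment}, so it depends on the instance.

\section{A Short Analysis of \consensus{}}\label{sec:analysis}

We begin with the pruning phase. Let $E$ be the event that $|b_a^t|<\beta(t)$ for every $t\geqslant1$ and every agent $a$ that belongs to $c$ or has a neighbor in $c$.

\begin{theorem}\label{thm:pruning}
\textup{[Proof in Appendix~A]}
We have $\Prob(E)\geqslant1-\delta/2$. On $E$, we have $\mathcal C_a^t=\mathcal C_a\cap\mathcal N_a$ for all $a\in c$ and all $t\geqslant\zeta$.
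\end{theorem}

This is the BFMD case of Theorem~1 of \citet{galante}. We include it so that nothing below relies on their lemmas.

\subsection{Fourth Moment of the Error}

\begin{theorem}\label{thm:moment}
\textup{[Proof in Appendix~B]}
Suppose that $W_t$ is settled for all $t\geqslant\zeta$, the earlier matrices being arbitrary. Then, for all $t\geqslant\zeta$,
\[
\E\norm{\ee^t}^4\leqslant27\left(\frac{\zeta^4\,\E\norm{\ee^\zeta}^4}{t^4}+\frac{3V}{(1-\lambda)^4\,t^4}+\frac{48M}{t^2}\right).
\]
The same holds with any fixed positive integer in place of $\zeta$.
\end{theorem}

The three terms account for the error inherited from the pruning phase, the disagreement among agents, and the noise in the pooled samples. The inequality $\ln(1/\lambda)\leqslant1/\lambda-1$ rearranges to $1/(1-\lambda)\leqslant1-1/\ln\lambda$. Hence Theorem~\ref{thm:moment} implies~\eqref{e:old_moment} term by term, and it removes the factor $(1+\ln t)^2$.

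\subsection{$(\epsilon,\delta)$ Convergence}

\begin{theorem}\label{thm:pac}
\textup{[Proof in Appendix~B]}
For $\epsilon>0$ and $\delta\in(0,1)$, let
\[
B=\bar\Delta\left(N^{1/4}+\frac{\sqrt n}{1-\lambda}\right),
\qquad
\tau=\max\left\{\zeta,\ \frac{2B\zeta}{\epsilon},\ \frac{160}{n\epsilon^2}\sqrt{\frac M\delta}\right\}.
\]
Under BFMD, the estimates of \consensus{} satisfy
\[
\Prob\left(\forall t\geqslant\tau,\ \forall a\in c,\ |\hat\mu_a^t-\mu|<\epsilon\right)\geqslant1-\delta .
\]
\end{theorem}

The entries of $\tau$ are the time to remove the wrong links, the time for their effect and the disagreement to fade, and the time to collect enough samples. The last one dominates as $\epsilon\to0$. Since $M\leqslant(\kappa+3)\sigma^4$ by~\eqref{e:moments} below, it is in $\bigO(\sigma^2/(n\epsilon^2))$ for fixed $\kappa$ and $\delta$. For Gaussian data, the average of all the samples in the component needs a time of the same order.

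\subsection{Choice of the Constant $C$}

Comparing $\tau$ with $\tau^C$ recovers the original statement with an explicit constant. We take $M>0$, so that $\tau^C$ is defined.

\begin{corollary}\label{cor:original}
\textup{[Proof in Appendix~C]}
Let $K=1+2^{13}rn(\kappa+3)\sigma^4/\Delta^4$. Then $\tau\leqslant\tau^C$, and so~\eqref{e:old_pac} holds, for every
\[
C\geqslant\max\left\{160^2,\ \frac{6BKn}{M}\min\{\epsilon,2B\}^3\right\}.
\]
\end{corollary}

Thus the single constant $C=\max\{160^2,48B^4Kn/M\}$ serves for all $\epsilon$ and $\delta$. The absolute constant $C=160^2$ serves for all $\delta$ once $\epsilon^3\leqslant M/(6BKn)$. The order $\tilde\bigO(\tilde n/n)$ follows from $M/(n\epsilon^4\delta)\leqslant\tilde n/(2n)$.

For unrestricted $\epsilon$, no proof can make $C$ independent of the graph. Appendix~C gives instances with fixed distributions, degree, $\epsilon$, and $\delta$ in which~\eqref{e:old_pac} fails for any given $C$ once $n$ is large.

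\section{Proofs' Comparison}\label{sec:comparison}

Table~\ref{t:comparison} sets our argument beside the one in Appendix~F of the extended version of \citet{galante}.

\begin{table}[ht]
\centering
\small
\begin{tabular}{l|l|l}
\toprule
 & \textbf{Original proof} & \textbf{This paper}\\
\midrule
Correlated averages & expansion over eight time indices & triangle inequality in $L^4$\\
Disagreement term & exponential integral estimate & geometric series\\
Uniformity in time & union bound over $t$ & one dominating variable\\
\midrule
Leading term of $\E\norm{\ee^t}^4$ & $M\ln^2t/t^2$ & $M/t^2$\\
Convergence time as $\epsilon\to0$ & $\tilde\bigO\big(M/(n\epsilon^4\delta)\big)$ & $\bigO\big(\sqrt{M/\delta}/(n\epsilon^2)\big)$\\
Agents covered & one, drawn at random & all agents of $c$ at once\\
\bottomrule
\end{tabular}
\caption{Steps (top) and conclusions (bottom) of the two analyses after the pruning phase.}\label{t:comparison}
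\end{table}

Two changes account for the savings. The first is to take norms before summing over time. The original proof raises a sum of running averages to the fourth power and then expands each of the four averages into samples. This requires a lemma on mixed moments with matrix coefficients, two corollaries of it, and an estimate of $\sum_s\lambda^{t-s}/(s+1)$. Our proof never multiplies averages taken at different times.

The second is to bound the supremum over time before applying Markov's inequality. Summing tail probabilities of order $1/(\epsilon^4t^2)$ over $t$ loses a factor $t$, which is why the original time grows as $\epsilon^{-4}$. Neither that sum nor the function $g$ occurs in the proof of Theorem~\ref{thm:pac}. We need $g$ only to restate the result in its original form.

\section{Conclusions}

We proved the two main guarantees for \consensus{} from one moment computation and the inequalities of Minkowski and Markov. The proof also gives the rate $\epsilon^{-2}$ and makes the cost of the pruning phase explicit. We did not revisit the message-passing algorithm B-ColME or the choice of the graph, which are analyzed separately by \citet{galante}.

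The factor $B$ comes from worst-case bounds on the early matrices $W_t$, and we have not tried to optimize it. It would also be useful to analyze the variant that restarts $\alpha_t$ after each change of topology, which appears in the experiments of \citet{galante} and \citet{yakimenka}.

\appendix

\section*{Appendix A - Proof of Theorem~\ref{thm:pruning}}

We start with the only moment computation in the paper. It is the classical one behind Cantelli's strong law of large numbers.

\begin{lemma}[Fourth moment of an average]\label{l:average}
Let $\bar\z$ be the average of independent centered random vectors $\z_1,\dots,\z_t$ with $\E\norm{\z_i}^2\leqslant v$ and $\E\norm{\z_i}^4\leqslant k$. Then
\[
\E\norm{\bar\z}^4\leqslant\frac{k+3(t-1)v^2}{t^3}
\qquad\text{and}\qquad
\Lf{\bar\z}\leqslant\frac{(3k)^{1/4}}{\sqrt t}.
\]
\end{lemma}

\begin{proof}
Write $\norm{\sum_i\z_i}^4=\sum_{i,j,p,q}\langle\z_i,\z_j\rangle\langle\z_p,\z_q\rangle$. A term in which some index occurs exactly once has mean zero. There remain $t$ terms with four equal indices, each of mean at most $k$, and $3t(t-1)$ terms with two distinct pairs, each of mean at most $v^2$ by Cauchy--Schwarz. This proves the first bound. For the second, Jensen's inequality allows the choice $v=\sqrt k$.
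\end{proof}

We apply the lemma to $b_a^t$, $P\bb^t$, and $Q\bb^t$, which are averages over time, and to $\frac1n\sum_{a\in c}b_a^1$, which is an average over agents with fourth moment $M/n^2$. This gives
\begin{equation}\label{e:moments}
\begin{gathered}
\E|b_a^t|^4\leqslant\frac{(\kappa+3(t-1))\sigma^4}{t^3}\leqslant\frac{(\kappa+3)\sigma^4}{t^2},\\
\Lf{P\bb^t}\leqslant\frac{(3M)^{1/4}}{\sqrt t},\qquad
\Lf{Q\bb^t}\leqslant(3V)^{1/4},\qquad
M\leqslant(\kappa+3)\sigma^4 .
\end{gathered}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:pruning}]
For one agent, Markov's inequality and~\eqref{e:moments} give
\[
\Prob\left(\exists t:|b_a^t|\geqslant\beta(t)\right)
\leqslant\frac{\gamma}{2(\kappa+3)}\left(\kappa\sum_{t\geqslant1}\frac1{t^2}+3\sum_{t\geqslant2}\frac1{t(1+\ln^2t)}\right)\leqslant\gamma,
\]
because the first sum is $\pi^2/6<2$ and the second is at most $\int_1^\infty\frac{\mathrm dt}{t(1+\ln^2t)}=\pi/2<2$. The event $E$ involves at most $(r+1)n\leqslant2rn$ agents, so it fails with probability at most $2rn\gamma=\delta/2$.

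On $E$, for $a\in c$ and $a'\in\mathcal N_a$, the left side of~\eqref{e:test} differs from $|\mu-\mu_{a'}|$ by less than $\beta(t)+\beta(t-1)$. If $\mu_{a'}=\mu$, then~\eqref{e:test} never holds. Otherwise it holds at $t=\zeta$, because $|\mu-\mu_{a'}|\geqslant\Delta\geqslant2(\beta(\zeta)+\beta(\zeta-1))$.
\end{proof}

\section*{Appendix B - Proofs of Theorem~\ref{thm:moment} and Theorem~\ref{thm:pac}}

\subsection*{Preliminaries}

When $W_t$ is settled, \eqref{e:dynamics} and $W\one=\one$ give $(t+1)\ee^{t+1}=W(t\ee^t)+\bb^{t+1}$. On any trajectory where this is the case from time $\zeta$ on, we iterate and use $WP=P$ to obtain, for $t\geqslant\zeta$,
\begin{equation}\label{e:unrolled}
t\,\ee^t=\zeta\,W^{t-\zeta}\ee^\zeta+\sum_{s=\zeta+1}^tW^{t-s}Q\bb^s+\sum_{s=\zeta+1}^tP\bb^s .
\end{equation}
Being symmetric and stochastic, $W$ increases neither $\norm\cdot$ nor $\norm\cdot_\infty$. It preserves the range of $Q$ and coincides there with $W-P$, so $\norm{W^{t-s}Q\bb^s}\leqslant\lambda^{t-s}\norm{Q\bb^s}$.

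\subsection*{The Fourth Moment}

\begin{proof}[Proof of Theorem~\ref{thm:moment}]
Take $L^4$ norms in~\eqref{e:unrolled}. By the triangle inequality, \eqref{e:moments}, and $\sum_{s\leqslant t}s^{-1/2}\leqslant2\sqrt t$,
\[
t\,\Lf{\ee^t}\leqslant\zeta\,\Lf{\ee^\zeta}+\frac{(3V)^{1/4}}{1-\lambda}+2(3M)^{1/4}\sqrt t .
\]
Divide by $t$ and use $(u+v+w)^4\leqslant27(u^4+v^4+w^4)$.
\end{proof}

\subsection*{The $(\epsilon,\delta)$ Bound}

\begin{proof}[Proof of Theorem~\ref{thm:pac}]
Define the following random variable, which depends on the samples alone:
\[
X=\frac1\tau\sum_{s=1}^\zeta\max_{a\in\A}|b_a^s|+\sum_{s=1}^\infty\frac{\norm{P\bb^s}_\infty}{\max\{s,\tau\}} .
\]

\textbf{($X$ controls the error.)}
Stochastic matrices fix $\one$ and do not increase $\norm\cdot_\infty$. Whatever the early matrices are, induction in~\eqref{e:dynamics} therefore gives
\[
\zeta\norm{\ee^\zeta}_\infty\leqslant\zeta\norm{\y^\zeta-\mu\one}_\infty\leqslant\sum_{s=1}^\zeta\norm{\bar\x^s-\mu\one}_\infty\leqslant\zeta\bar\Delta+\sum_{s=1}^\zeta\max_{a\in\A}|b_a^s| .
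\]
On $E$, identity~\eqref{e:unrolled} holds by Theorem~\ref{thm:pruning}, and $\norm{Q\bb^s}\leqslant\sqrt n\,\beta(s)\leqslant\sqrt n\,\Delta/4$ for $s>\zeta$. Take $\norm\cdot_\infty$ in~\eqref{e:unrolled} and divide by $t$. If $t\geqslant\tau$, then $t\geqslant\max\{s,\tau\}$ for every index $s$ that occurs. Hence, on $E$,
\begin{equation}\label{e:dominate}
\sup_{t\geqslant\tau}\norm{\ee^t}_\infty\leqslant\frac1\tau\left(\zeta\bar\Delta+\frac{\sqrt n\,\Delta}{4(1-\lambda)}\right)+X .
\end{equation}

\textbf{($X$ is small.)}
We have $\max_a|b_a^s|^4\leqslant\sum_a|b_a^s|^4$, $\norm{P\bb^s}_\infty=\norm{P\bb^s}/\sqrt n$, and
\[
\sum_{s=1}^\infty\frac1{\sqrt s\,\max\{s,\tau\}}\leqslant\int_0^\infty\frac{\mathrm ds}{\sqrt s\,\max\{s,\tau\}}=\frac4{\sqrt\tau}.
\]
By Markov's inequality, followed by the triangle inequality in $L^4$ and~\eqref{e:moments}, with probability at least $1-\delta/2$,
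\begin{equation}\label{e:small}
\begin{split}
X\leqslant\left(\frac2\delta\right)^{1/4}\Lf X
&\leqslant\frac{2\sqrt\zeta\,N^{1/4}}{\tau}\left(\frac{2(\kappa+3)\sigma^4}{\delta}\right)^{1/4}+\frac{4}{\sqrt{n\tau}}\left(\frac{6M}\delta\right)^{1/4}\\
&\leqslant\frac{\zeta N^{1/4}\Delta}{2\tau}+\frac\epsilon2 .
\end{split}
\end{equation}
In the last step, the first term uses $2(\kappa+3)\sigma^4/\delta\leqslant\zeta\beta(\zeta)^4\leqslant\zeta(\Delta/4)^4$, which follows from~\eqref{e:beta}. The second uses the third entry of $\tau$ and $64\sqrt6<160$.

With probability at least $1-\delta$, both~\eqref{e:dominate} and~\eqref{e:small} hold. Since $\Delta\leqslant\bar\Delta$, they give
\[
\sup_{t\geqslant\tau}\norm{\ee^t}_\infty
\leqslant\frac{\zeta\bar\Delta}{\tau}\left(1+\frac{\sqrt n}{4(1-\lambda)}+\frac{N^{1/4}}2\right)+\frac\epsilon2
<\frac{B\zeta}\tau+\frac\epsilon2\leqslant\epsilon .\qedhere
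\]
\end{proof}

\section*{Appendix C - On the Constant $C$}

\subsection*{Recovering the Original Threshold}

\begin{proof}[Proof of Corollary~\ref{cor:original}]
On $[1,\infty)$ the function $g$ is increasing, with $g(y)\geqslant y$ and $ug(y)\leqslant g(uy)$ for $u\geqslant1$. Let $x=M/(n\epsilon^4\delta)$. We show that the last two entries of $\tau$ are at most $\max\{\zeta,g(Cx)\}$.

The third entry equals $160\sqrt{x/n}\leqslant\sqrt{Cx}$. This is at most $\zeta$ if $Cx\leqslant1$, and at most $g(Cx)$ otherwise.

The second entry is at most $\zeta$ if $\epsilon\geqslant2B$, so let $\epsilon<2B$. For $y\geqslant1$ we have $eg(y)\leqslant(ey)^2$, and therefore $h(g(y))\leqslant\ln^2(eg(y))/g(y)\leqslant4/y$. By~\eqref{e:beta}, $h(t)\leqslant4\delta/K$ implies $\beta(t)\leqslant\Delta/4$. Taking $y=K/\delta$ gives $\zeta\leqslant1+\lceil g(K/\delta)\rceil\leqslant3g(K/\delta)$, and so
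\[
\frac{2B\zeta}\epsilon\leqslant g\!\left(\frac{6BK}{\epsilon\delta}\right)=g\!\left(\frac{6BKn\epsilon^3}{M}\,x\right)\leqslant g(Cx).\qedhere
\]
\end{proof}

\subsection*{Why $C$ Depends on the Graph}

This example is not used in any of the proofs above. Take two copies of a connected $3$-regular graph on $n$ vertices and join corresponding vertices, so that $r=4$. Agents in the first copy, which is $c$, draw $\pm1$ with equal probabilities, and those in the second draw $200\pm1$. Use the weights~\eqref{e:weights}, with $\sigma=\kappa=\epsilon=1$ and $\delta=1/2$.

For large $n$, let $t_0$ be the last time with $\beta(t_0)\geqslant101$. No link is removed up to time $t_0$, since two averages differ by at most $202$. As $\zeta-1$ is the first time with $\beta\leqslant50$, \eqref{e:beta} gives $(\zeta+1)/t_0\to(101/50)^4<17$ as $n\to\infty$.

By~\eqref{e:dynamics}, $t\y^t=\sum_{s\leqslant t}W_{t-1}\cdots W_s\bar\x^s$. Every entry of every $\bar\x^s$ is at least $-1$. For $s\leqslant t_0$, each row of $W_s$ puts weight at least $1/5$ on the second copy, so every entry of $W_s\bar\x^s$ is at least $39$. Stochastic matrices preserve these lower bounds, whence $\hat\mu_a^t\geqslant40t_0/t-1$ for $t>t_0$. For large $n$, every $a\in c$ thus has
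\[
\hat\mu_a^{\zeta+1}-\mu\geqslant\frac{40}{17}-1>\epsilon
\]
with probability one. On the other hand $M\leqslant4$, so for fixed $C$ we have $g(CM/(n\epsilon^4\delta))\to0$, and $\tau^C=\zeta$ for large $n$. Hence no constant independent of the graph satisfies~\eqref{e:old_pac}.

\end{document}
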